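\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\def\N{\mathbb N}
\def\R{\mathbb R}
\def\cH{\mathcal H}
\def\cE{\mathcal E}
\def\one{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Determining Sequences for Tensor Product Kernels:\\ Characterisation and Dimension-Free Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise all determining sequences, with or without grid structure, for tensor products of decreasing radial kernels with positive Fourier transforms. They are the separated sequences that satisfy an energy bound on products of balls. Equivalently, they are the separated sequences that can be built one point at a time, with a uniformly bounded kernel sum over the preceding points. For inverse multiquadrics, these conditions control both Riesz constants independently of the dimensions of the factors. Among all mixtures of Gaussians, such dimension-free stability holds precisely for those satisfying a doubling condition.
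\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------
Since the work of Aronszajn~\cite{Aronszajn1950}, reproducing kernel Hilbert spaces (RKHS) have become a standard setting for recovering multivariate functions from scattered data~\cite{Wendland2005}. When the variables fall into several groups, it is natural to choose one radial kernel for each group and to work with their tensor product~\cite{AEI2025}.

Recovery from infinitely many data is the subject of sampling theory. Its model result is Shannon's theorem~\cite{Shannon1949}, which was placed in an RKHS framework by Nashed and Walter~\cite{Nashed1991}.

\medskip
Iske and Ohlsen~\cite{IO2025} call a sequence $X=(x_k)_{k\in\N}$ {\em determining} for a kernel $K$ if the matrix $(K(x_j,x_k))_{j,k}$ is bounded and invertible on $\ell_2$. For such $X$ they prove the sampling formula
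\begin{equation}
\label{eq:st}
   f=\sum_{k\in\N} f(x_k)L_k
\end{equation}
on the closed span of the functions $K(\cdot,x_k)$. Their tensor product theorem states that a Cartesian product of determining sequences is again determining. They leave open the problem of finding characterisations from which determining sequences can be constructed.

\medskip
We solve this problem for tensor products of any number $n$ of decreasing radial kernels with positive Fourier transforms. This class includes Gaussians, inverse multiquadrics and Mat\'ern kernels. By Theorem~\ref{thm:main}, an arbitrary sequence $X$ is determining if and only if it is separated and, for some $\beta<\infty$,
\begin{equation}
\label{eq:box}
   \sum_{x,y\in X\cap B}K(x,y)\le \beta\,\#(X\cap B)
   \qquad\mbox{for every product of balls } B.
\end{equation}
Condition~\eqref{eq:box} can be replaced by the requirement that, after reordering,
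\begin{equation}
\label{eq:tri}
   \sup_{k}\ \sum_{j\le k}K(x_j,x_k)<\infty .
\end{equation}
The latter can be enforced while the points are being chosen.

\medskip
In high dimensions the size of the constants is decisive. For a product of $n$ inverse multiquadrics, we show that the norm of the kernel matrix is at most $2^{14n}\beta$, whatever the dimensions of the factors, and we bound the inverse matrix independently of these dimensions as well. Theorem~\ref{thm:free} identifies all mixtures of Gaussians for which such dimension-free bounds exist. The Gaussian itself is not among them.

\medskip
Two lines of earlier work are close to ours. The first concerns kernel matrices. Lower bounds for separated points, with constants depending on the dimension, go back to Narcowich and Ward~\cite{NW1991}, see~\cite[Chapter~12]{Wendland2005}. For one radial kernel $\phi(\|x-y\|)$ on $\R^d$, Golinskii, Malamud and Oridoroga~\cite{GMO2014} obtain boundedness on separated sets if $r^{d-1}\phi(r)$ is integrable, and they prove the converse for sets that fill space regularly. The inverse multiquadric $(1+r^2)^{-1/2}$ violates this integrability condition in every dimension. Condition numbers of product kernels on grids are treated in~\cite{AEI2025}.

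The second line concerns testing conditions for positive operators. For $n=1$, conditions like~\eqref{eq:box} go back to Kerman and Sawyer~\cite{KS1986}. A single quasi-metric kernel obeys a weak maximum principle on any space (cf.~\cite{QV2018}), and the test on balls in that generality is, to our knowledge, due to Nazarov. We claim no novelty for the upper bound when $n=1$. For products, the maximum principle fails. On products of trees, the box condition was shown to suffice for two factors in~\cite{AMPVZ2019}, for three in~\cite{MPVZ2020}, and recently for all $n$, with the sharp constant $4^n$, by Paparizos and Psaromiligkos~\cite{PP2026}.

In a fixed dimension, a box criterion can also be derived from~\cite{PP2026} through dyadic cubes, but the constants then grow at least exponentially with the dimension. Our upper bound has the same plan as the proof in~\cite{PP2026}: split into $2^n$ terms, compare each with one positive operator, and absorb. Their comparison is a trace computation that uses nested partitions. We replace it by Lemmas~\ref{lem:cs} and~\ref{lem:comp}, which work with overlapping balls and use only the triangle inequality. This is what removes the dimension.

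\medskip
Section~\ref{sec:kernels} introduces the kernels and the quantities used in our criteria. Section~\ref{sec:finite} contains the main estimate, which concerns finite sections of the kernel matrix. The characterisation follows in Section~\ref{sec:sampling}, and its dependence on the dimension is analysed in Section~\ref{sec:free}.

%--------------------------------------------------------------------
\section{Radial Kernels and their Tensor Products}
\label{sec:kernels}
%--------------------------------------------------------------------
We begin with the factors of our kernels. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{definition}
A nonincreasing function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ is an {\em admissible profile} on $\R^d$ if
$$
  \phi(\|x\|)=\int_{\R^d}e^{{\rm i}\xi\cdot x}\,w(\xi)\,d\xi
$$
for some $w\in L^1(\R^d)$ that has a positive lower bound on every ball. It is {\em doubling} if $\phi(r)\le D\phi(2r)$ for some $D<\infty$ and all $r\ge0$. The least such $D$ is denoted by $D(\phi)$, and we let $D(\phi)=\infty$ if there is none.
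\end{definition}

Admissible profiles are continuous and vanish at infinity. Every {\em Gaussian mixture}
\begin{equation}
\label{eq:mix}
   \phi(r)=\int_{(0,\infty)}e^{-tr^2}\,d\tau(t),
   \qquad \tau \mbox{ a probability measure},
\end{equation}
is admissible in every dimension. Examples are the Gaussian, the Mat\'ern profiles and the inverse multiquadrics $(1+r^2)^{-\alpha}$, $\alpha>0$. The latter are doubling, with $D=4^\alpha$.

\medskip
Let $d=d_1+\ldots+d_n$. We write $x=(x^1,\ldots,x^n)\in\R^d$ with $x^i\in\R^{d_i}$, and we let $\rho_i(x,y)=\|x^i-y^i\|$. From now on, $\phi_i$ is an admissible profile on $\R^{d_i}$, and
\begin{equation}
\label{eq:K}
   K(x,y)=\prod_{i=1}^n\phi_i(\rho_i(x,y)),
   \qquad
   \Delta=\min\Big\{13^d,\ \prod_{i=1}^nD(\phi_i)\Big\}.
\end{equation}
The kernel $K$ is positive definite. We denote its RKHS by $\cH_K$, and the closed span of the functions $K_x=K(\cdot,x)$, $x\in X$, by $\cH_{K,X}$.

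For a finite or countable set $X\subset\R^d$, let $A_{K,X}=(K(x,y))_{x,y\in X}$. The {\em Riesz constants} $\lambda_X$ and $\Lambda_X$ are the infimum and the supremum of
$$
   c^TA_{K,X}c=\Big\|\sum_{x\in X}c_xK_x\Big\|_K^2
$$
over all finitely supported $c$ with $\|c\|=1$. Thus $X$ is determining if and only if $\lambda_X>0$ and $\Lambda_X<\infty$. We call $X$ {\em separated} if
$$
   q_X=\inf\{\|x-y\| : x,y\in X,\ x\ne y\}>0 .
$$
A {\em box} is a product of balls,
$$
   B(x,r)=\{y\in\R^d:\rho_i(x,y)\le r_i \mbox{ for } 1\le i\le n\},
   \qquad r\in(0,\infty)^n .
$$

\begin{definition}
For a finite set $Y$, let $e(Y)=\sum_{x,y\in Y}K(x,y)$. For a separated set $X$, let
$$
   \beta_X=\sup_B\frac{e(X\cap B)}{\#(X\cap B)},\qquad
   \eta_X=\sup_Y\frac{e(Y)}{\#Y},\qquad
   \gamma_X=\inf\,\sup_k\sum_{j\le k}K(x_j,x_k).
$$
Here $B$ runs through the boxes that meet $X$, the set $Y$ runs through the finite nonempty subsets of $X$, and the infimum is over all enumerations $x_1,x_2,\ldots$ of $X$.
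\end{definition}

Testing $A_{K,X}$ on indicator vectors gives
\begin{equation}
\label{eq:trivial}
   1\le\beta_X\le\eta_X\le\Lambda_X .
\end{equation}

%--------------------------------------------------------------------
\section{Boxes and Riesz Stability of Finite Sections}
\label{sec:finite}
%--------------------------------------------------------------------
Our aim in this section is to bound $\Lambda_X$ by $\beta_X$. Fix a separated set $X$, and let $X_R=X\cap B(0,(R,\ldots,R))$. We work with the finite sets
$$
   F=X_R\ne\emptyset \qquad\mbox{and}\qquad F^*=X_{3R}.
$$

Let $\sigma_i$ be the probability measure on $(0,\infty)$ with $\sigma_i([r,\infty))=\phi_i(r)$, and let $\sigma=\sigma_1\otimes\cdots\otimes\sigma_n$. Then $K(x,y)=\sigma\{t:y\in B(x,t)\}$. Inequalities and minima between vectors of radii are understood componentwise. For $S\subset\{1,\ldots,n\}$ with complement $S'$, we write $r_S=(r_i)_{i\in S}$ and $\sigma_S=\bigotimes_{i\in S}\sigma_i$. Integration with respect to $\sigma_\emptyset$ is omitted.

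We equip $\Omega=F\times(0,\infty)^n$ with the product $m$ of counting measure and $\sigma$, and let $\langle g,h\rangle=\int_\Omega gh\,dm$. For $a\ge1$, define a kernel on $\Omega$ by
$$
   k_a\big((x,r),(y,s)\big)=\prod_{i=1}^n\phi_i\big(\max\{r_i,s_i,\rho_i(x,y)/a\}\big).
$$

\medskip
For finitely supported functions $p,p':\R^d\to[0,\infty)$, let $p(B)=\sum_{x\in B}p(x)$ and
$$
   Q_t(p,p')=\sum_x p(x)\,p'(B(x,t)).
$$
This form is symmetric. For families $p=(p_t)$ and $p'=(p'_t)$ of such functions, indexed by $t\in(0,\infty)^n$, let
$$
   \cE_a(p,p')=\int Q_{at}(p_t,p'_t)\,d\sigma(t),\qquad \cE_a(p)=\cE_a(p,p).
$$
We need two kinds of families. A single function $c\ge0$ is regarded as a constant family. An integrable function $g\ge0$ on $\Omega$ gives the families
$$
   (P_Sg)_t(x)=\int_{r_S\le t_S}g\big(x,(r_S,t_{S'})\big)\,d\sigma_S(r_S),\qquad x\in F,
$$
extended by zero outside $F$. We abbreviate $P=P_{\{1,\ldots,n\}}$. By Fubini's theorem,
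\begin{equation}
\label{eq:energies}
   \cE_a(c)=\sum_{x,y}c(x)c(y)\prod_{i=1}^n\phi_i\Big(\frac{\rho_i(x,y)}a\Big),
   \quad
   \cE_a(Pg)=\iint k_a(\omega,\omega')g(\omega)g(\omega')\,dm\,dm .
\end{equation}
In particular, $\cE_1(c)$ is the quadratic form of $K$.

\medskip
The forms $Q_t$ need not be positive semidefinite. Nevertheless, a Cauchy--Schwarz inequality holds once the radii are doubled.

\begin{lemma}
\label{lem:cs}
We have $\cE_a(p,p')^2\le\cE_{2a}(p)\,\cE_{2a}(p')$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality in $L^2(\sigma)$, it suffices to prove $Q_t(p,p')^2\le Q_{2t}(p,p)Q_{2t}(p',p')$ for single functions $p,p'$. Summing over the pairs $(x,y)$ with $y\in B(x,t)$ and $p(x)p'(y)>0$, we have
$$
   Q_t(p,p')^2\le
   \Big(\sum p(x)p'(y)\frac{p(B(y,t))}{p'(B(x,t))}\Big)
   \Big(\sum p(x)p'(y)\frac{p'(B(x,t))}{p(B(y,t))}\Big),
$$
where all denominators are positive. In the first factor, use $B(y,t)\subset B(x,2t)$ and then sum over $y$. This cancels the denominator and leaves at most $Q_{2t}(p,p)$. By symmetry, the second factor is at most $Q_{2t}(p',p')$.
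\end{proof}

The constant $\Delta$ in~\eqref{eq:K} is the price for doubling the radii.

\begin{lemma}
\label{lem:dil}
If $p$ is a constant family, or if $p=Pg$, then $\cE_{2a}(p)\le\Delta\,\cE_a(p)$.
\end{lemma}

\begin{proof}
Replacing $a$ by $2a$ in~\eqref{eq:energies} reduces each argument of $\phi_i$ by a factor of at most two. This gives the constant $\prod_iD(\phi_i)$.

For the constant $13^d$, we show that $Q_{2t}(p,p)\le13^dQ_t(p,p)$ for every $t$ and every single function $p$. Choose a maximal set of centres in $\R^{d_i}$ with mutual distances at least $t_i/2$, and assign every point of $\R^{d_i}$ to one centre within distance $t_i/2$. The products $C$ of the resulting cells partition $\R^d$. If $x,y$ lie in the same product cell, then $y\in B(x,t)$. Write $C\sim C'$ if the $i$-th centres of $C$ and $C'$ are within distance $3t_i$ for all $i$. Comparing volumes of balls of radii $t_i/4$ and $13t_i/4$, we see that each $C$ has at most $13^d$ such neighbours. Therefore,
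$$
   Q_{2t}(p,p)\le\sum_{C\sim C'}p(C)p(C')\le13^d\sum_Cp(C)^2\le13^dQ_t(p,p).
$$
\end{proof}

Next we introduce the operators to be compared. Let $T$ be the integral operator with kernel $k_4$ on $(\Omega,m)$. For $S\subset\{1,\ldots,n\}$, let
\begin{align*}
   (M_Sg)(x,r)=\sum_{y\in F}\ &\prod_{i\in S'}\one_{\{\rho_i(x,y)\le2r_i\}}\\
   &\times\int\prod_{i\in S}\phi_i\big(\max\{r_i,s_i,\rho_i(x,y)/2\}\big)\,
   g\big(y,(s_S,r_{S'})\big)\,d\sigma_S(s_S).
\end{align*}
Again by Fubini's theorem,
\begin{equation}
\label{eq:forms}
   \langle Tg,g\rangle=\cE_4(Pg),\qquad \langle M_Sg,h\rangle=\cE_2(P_Sg,P_Sh).
\end{equation}
Finally, let
$$
   b(x,r)=\#\big(F\cap B(x,4r)\big)\ge1,\qquad d\nu=b\,dm,
$$
and let $\Theta$ be the norm of the operator $g\mapsto T(bg)$ on $L^2(\nu)$. It is finite, since $k_4\le1$ and $\nu$ is a finite measure.

\begin{lemma}
\label{lem:comp}
For every $S$ and every bounded $g\ge0$, we have the pointwise inequality
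$$
   M_{S'}\big(b^{-1}M_Sg\big)\le Tg .
$$
\end{lemma}

\begin{proof}
By the definitions, the left hand side at $(x,r)$ equals
$$
   \sum_{z\in F}\int g(z,s)\sum_{y\in Y}\frac{\Pi(y)}{b(y,t)}\,d\sigma(s).
$$
Here $t=(r_S,s_{S'})$, the set $Y$ consists of the points $y\in F$ with
$$
   \rho_i(x,y)\le2r_i\quad(i\in S),\qquad \rho_i(y,z)\le2s_i\quad(i\in S'),
$$
and
$$
   \Pi(y)=\prod_{i\in S}\phi_i\big(\max\{r_i,s_i,\rho_i(y,z)/2\}\big)
          \prod_{i\in S'}\phi_i\big(\max\{r_i,s_i,\rho_i(x,y)/2\}\big).
$$
Let $y\in Y$. For $i\in S$, the triangle inequality gives
$$
   \rho_i(x,z)\le2r_i+\rho_i(y,z)\le4\max\{r_i,\rho_i(y,z)/2\}.
$$
For $i\in S'$, it gives $\rho_i(x,z)\le4\max\{s_i,\rho_i(x,y)/2\}$. Since the profiles are nonincreasing, $\Pi(y)\le k_4((x,r),(z,s))$.

Moreover, $Y$ lies in a box with radii $2t$. Hence $Y\subset B(y,4t)$, and so $b(y,t)\ge\#Y$, for every $y\in Y$. The inner sum is therefore at most $k_4((x,r),(z,s))$.
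\end{proof}

With this inequality, two Schur tests bound the kernel matrix by $\Theta$.

\begin{lemma}
\label{lem:upper}
We have $\Lambda_F^2\le4^n\Delta^2\,\Theta$.
\end{lemma}

\begin{proof}
Since $A_{K,F}$ has nonnegative entries, it has a unit eigenvector $c\ge0$ for the eigenvalue $\Lambda_F$. Note that $(A_{K,F}c)(x)=\int c(B(x,t))\,d\sigma(t)$. Define bounded functions on $\Omega$ by
$$
   H_S(x,r)=\int_{t_S\ge r_S}c\big(B(x,(t_S,r_{S'}))\big)\,d\sigma_S(t_S).
$$
Every pair $(t,t')$ satisfies $t_S\ge t'_S$ and $t_{S'}\le t'_{S'}$ for some $S$. Letting $r=(t'_S,t_{S'})$ on this region, we obtain
\begin{equation}
\label{eq:split}
   \Lambda_F^2=\sum_{x\in F}\iint c(B(x,t))\,c(B(x,t'))\,d\sigma(t)\,d\sigma(t')
   \le\sum_S\langle H_S,H_{S'}\rangle .
\end{equation}
Let $E=\cE_2(c)$, so that $E\le\Delta\Lambda_F$ by Lemma~\ref{lem:dil}. Since $\langle H_S,g\rangle=\cE_1(c,P_Sg)$, Lemma~\ref{lem:cs} and~\eqref{eq:forms} give
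\begin{equation}
\label{eq:HS}
   \langle H_S,g\rangle^2\le E\,\langle M_Sg,g\rangle
   \qquad\mbox{for all $S$ and all bounded } g\ge0 .
\end{equation}
We use Schur's test in the form
\begin{equation}
\label{eq:schur}
   \langle M_S(wh),wh\rangle\le\langle M_S(wv),wh^2/v\rangle
\end{equation}
for bounded functions $w,h\ge0$ and $v\ge1$. It follows from the symmetry and positivity of $M_S$ and the inequality
$$
   2h(\omega)h(\omega')\le h(\omega)^2\frac{v(\omega')}{v(\omega)}+h(\omega')^2\frac{v(\omega)}{v(\omega')}.
$$

Fix $\theta>\Theta$. The operator $T_b:g\mapsto T(bg)$ maps $L^2(\nu)$ boundedly into the bounded functions, so the series $u=\sum_{j\ge0}\theta^{-j}T_b^j1$ converges uniformly. Its sum is bounded and satisfies $u\ge1$ and $T(bu)\le\theta u$. Now fix $S$, and let
$$
   w=\frac{M_S(bu)}{bu},\qquad h=H_{S'},\qquad W=\langle wh,h\rangle<\infty .
$$
By Lemma~\ref{lem:comp},
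$$
   M_{S'}(wu)=M_{S'}\big(b^{-1}M_S(bu)\big)\le T(bu)\le\theta u .
$$
Applying~\eqref{eq:HS} and~\eqref{eq:schur} to $S'$, with $v=u$, we find
$$
   W^2\le E\,\langle M_{S'}(wh),wh\rangle\le E\,\langle M_{S'}(wu),wh^2/u\rangle\le E\theta W,
$$
and so $W\le E\theta$. Applying them to $S$, with the weight $1$ in place of $w$ and with $v=bu$, we find
$$
   \langle H_S,h\rangle^2\le E\,\langle M_Sh,h\rangle\le E\,\langle M_S(bu),h^2/(bu)\rangle=EW\le E^2\theta .
$$
Letting $\theta\downarrow\Theta$, we conclude from~\eqref{eq:split} that $\Lambda_F^2\le2^n\Delta\Lambda_F\sqrt\Theta$.
\end{proof}

The box condition enters in the reverse comparison.

\begin{lemma}
\label{lem:absorb}
We have $\Theta\le\Delta^{10}\beta_X\Lambda_{F^*}$.
\end{lemma}

\begin{proof}
Let $g\ge0$ have norm one in $L^2(\nu)$, and let $p=P(bg)$. Then $\cE_4(p)\le\Theta$ by~\eqref{eq:forms}, and $T(bg)(x,r)=\int_{t\ge r}p_t(B(x,4t))\,d\sigma(t)$. Expanding the square gives
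\begin{equation}
\label{eq:expand}
   \|T(bg)\|^2_{L^2(\nu)}=\iint\sum_{y,y'\in F}p_t(y)\,p_{t'}(y')\,\nu(U)\,d\sigma(t)\,d\sigma(t'),
\end{equation}
where, with $s=\min(t,t')$,
$$
   U=\{(x,r)\in\Omega: x\in B(y,4t)\cap B(y',4t'),\ r\le s\}.
$$
We claim that
\begin{equation}
\label{eq:claim}
   \nu(U)\le\Delta^2\beta_X\,\#\big(F^*\cap B(y,16t)\cap B(y',16t')\big).
\end{equation}
We may assume that $U$ contains a point $(x_0,r_0)$. Define $v\in\R^d$ by $v^i=y^i$ if $t_i\le t'_i$, and $v^i=(y')^i$ otherwise. Then $B(y,4t)\cap B(y',4t')\subset B(v,4s)$. Let $Y=X\cap B(v,s^*)$, where $s_i^*=\min\{8s_i,2R\}$. Since $\|v^i\|\le R$ for all $i$,
$$
   F\cap B(v,8s)\subset Y\subset F^*\cap B(v,8s).
$$
If $(x,r)\in U$ and $x'\in F\cap B(x,4r)$, then both $x$ and $x'$ belong to $Y$. By the definition of $\nu$ and Lemma~\ref{lem:dil},
$$
   \nu(U)\le\cE_4(\one_Y)\le\Delta^2e(Y)\le\Delta^2\beta_X\,\#Y .
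$$
Finally, $B(v,8s)\subset B(x_0,12s)\subset B(y,16t)\cap B(y',16t')$. This proves~\eqref{eq:claim}.

\medskip
Let $V(z)=\int p_t(B(z,16t))\,d\sigma(t)$ for $z\in F^*$, and $V=0$ elsewhere. Inserting~\eqref{eq:claim} into~\eqref{eq:expand} yields
$$
   \|T(bg)\|^2_{L^2(\nu)}\le\Delta^2\beta_X\|V\|^2 .
$$
By Lemmas~\ref{lem:cs} and~\ref{lem:dil},
$$
   \|V\|^4=\cE_{16}(V,p)^2\le\cE_{32}(V)\,\cE_{32}(p)
   \le\Delta^5\Lambda_{F^*}\|V\|^2\cdot\Delta^3\Theta .
$$
Thus $\|T(bg)\|^2_{L^2(\nu)}\le\Delta^{10}\beta_X\Lambda_{F^*}\Theta$. Since $k_4\ge0$, the supremum of the left hand side over the functions $g$ considered is $\Theta^2$.
\end{proof}

Combining the last two lemmas gives the main estimate.

\begin{theorem}
\label{thm:upper}
For $K$ as in~\eqref{eq:K} and every separated set $X\subset\R^d$,
$$
   \beta_X\le\Lambda_X\le4^n\Delta^{12}\beta_X .
$$
\end{theorem}

\begin{proof}
The first inequality is in~\eqref{eq:trivial}. Suppose that $C=4^n\Delta^{12}\beta_X$ is finite. Lemmas~\ref{lem:upper} and~\ref{lem:absorb} show that $(\Lambda_{X_R}/C)^2\le\Lambda_{X_{3R}}/C$. Iterating, and using that $K\le1$ and that $X$ is separated, we get
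$$
   (\Lambda_{X_R}/C)^{2^j}\le\Lambda_{X_{3^jR}}/C\le\#X_{3^jR}/C=O(3^{jd})
   \qquad\mbox{as } j\to\infty .
$$
This forces $\Lambda_{X_R}\le C$. Now let $R\to\infty$.
\end{proof}

We remark that the Euclidean structure was used only for the constant $13^d$ and for the last counting step. With $\Delta=\prod_iD(\phi_i)$, the theorem therefore holds for finite subsets of a product of arbitrary metric spaces.

%--------------------------------------------------------------------
\section{Determining Sequences and Sampling Formulas}
\label{sec:sampling}
%--------------------------------------------------------------------
The characterisation needs two more ingredients. The first is the classical lower bound for separated points (cf.~\cite[Chapter~12]{Wendland2005}), whose short proof we include for our kernels.

\begin{lemma}
\label{lem:lower}
We have $\lambda_X>0$ if and only if $X$ is separated.
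\end{lemma}

\begin{proof}
For distinct $x,y\in X$ we have $2\lambda_X\le\|K_x-K_y\|_K^2=2-2K(x,y)$. The right hand side tends to zero with $\|x-y\|$, so separation is necessary.

Conversely, let $X$ be separated. Take a smooth, even, compactly supported function $\chi\ge0$ with integral one, and let $\psi(x)=\int e^{{\rm i}\xi\cdot x}\chi(\xi)\,d\xi$. Then $\psi(0)=1$ and $\psi(x)=O(\|x\|^{-d-1})$. For large $R$, therefore, $\sum_{y\in X\setminus\{x\}}|\psi(R(x-y))|\le1/2$ for all $x\in X$. By admissibility, the Fourier density $w=w_1\otimes\cdots\otimes w_n$ of $K$ satisfies $w(\xi)\ge\varepsilon R^{-d}\chi(\xi/R)$ for some $\varepsilon>0$. Hence
$$
   c^TA_{K,X}c=\int\Big|\sum_xc_xe^{{\rm i}\xi\cdot x}\Big|^2w(\xi)\,d\xi
   \ge\varepsilon\sum_{x,y}c_xc_y\psi(R(x-y))\ge\frac\varepsilon2\|c\|^2 .
$$
\end{proof}

The second ingredient is a weighted form of an ordering argument from graph theory, cf.\ the colouring number of Erd\H{o}s and Hajnal~\cite{EH1966}.

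\begin{lemma}
\label{lem:order}
For every separated set $X$, we have $\eta_X/2\le\gamma_X\le2\eta_X$.
\end{lemma}

\begin{proof}
For any enumeration and any finite $Y\subset X$, we have $e(Y)\le2\sum_{x_k\in Y}\sum_{j\le k}K(x_j,x_k)$. This gives $\eta_X\le2\gamma_X$.

Now let $\eta=\eta_X<\infty$. Call a finite set $Y\subset X$ {\em saturated} if $\sum_{y\in Y}K(x,y)\le\eta$ for all $x\in X\setminus Y$. Adjoining a point that violates this condition increases $e(Y)$ by more than $2\eta$. If this can be done $l$ times in succession, starting from $Y$, then $2\eta l\le\eta(\#Y+l)$, so $l\le\#Y$. Thus every finite subset of $X$ lies in a saturated one, and $X$ is the union of a chain $\emptyset=Y_0\subset Y_1\subset\ldots$ of saturated sets.

By averaging, every finite nonempty set $Z\subset X$ contains a point $x$ with $\sum_{y\in Z}K(x,y)\le\eta$. We list this point last, and order $Z\setminus\{x\}$ by the same rule. Doing so for $Z=Y_1\setminus Y_0$, $Y_2\setminus Y_1,\ldots$ in turn, we obtain an enumeration of $X$. In $\sum_{j\le k}K(x_j,x_k)$, the layer containing $x_k$ contributes at most $\eta$, and all earlier layers together contribute at most $\eta$.
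\end{proof}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Let $K$ be a tensor product of admissible radial kernels, as in~\eqref{eq:K}, and let $X=(x_k)_{k\in\N}$ be any sequence of distinct points in $\R^d$. Then the following statements are equivalent.
\begin{itemize}
\item[(a)] $X$ is determining in $\cH_K$.
\item[(b)] There are $L_k\in\cH_{K,X}$ with $L_k(x_j)=\delta_{jk}$ such that the sampling formula~\eqref{eq:st} holds for all $f\in\cH_{K,X}$, with unconditional convergence in $\cH_K$.
\item[(c)] $X$ is separated and satisfies the box condition~\eqref{eq:box} for some $\beta<\infty$.
\item[(d)] $X$ is separated and can be reordered to satisfy~\eqref{eq:tri}.
\end{itemize}
In this case, with $C=4^n\Delta^{12}$,
\begin{equation}
\label{eq:bounds}
   \beta_X\le\|A_{K,X}\|\le C\beta_X
   \qquad\mbox{and}\qquad
   \gamma_X/2\le\|A_{K,X}\|\le2C\gamma_X .
\end{equation}
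\end{theorem}

\begin{proof}
For separated $X$, Theorem~\ref{thm:upper}, Lemma~\ref{lem:order} and~\eqref{eq:trivial} give~\eqref{eq:bounds}, with $\Lambda_X\in[1,\infty]$ in place of $\|A_{K,X}\|$. Together with Lemma~\ref{lem:lower}, this proves that (a), (c) and (d) are equivalent.

The remaining equivalence is standard Riesz theory~\cite{Christensen2016}. Under (a), the functions $K_{x_k}$ form a Riesz basis of $\cH_{K,X}$, and its dual basis satisfies (b), as in~\cite[Theorem~4.4 and Corollary~4.5]{IO2025}. Under (b), the uniform boundedness principle gives a common bound $M$ for the operators $f\mapsto\sum_k\varepsilon_kf(x_k)L_k$ on $\cH_{K,X}$, where $\varepsilon_k=\pm1$. Their adjoints map $K_{x_k}$ to $\varepsilon_kK_{x_k}$. Hence, for finitely supported $c$, the norms of $\sum c_kK_{x_k}$ and $\sum\varepsilon_kc_kK_{x_k}$ agree up to the factor $M$. The mean square of the latter over all signs is $\|c\|^2$. Therefore $M^{-2}\le\lambda_X\le\Lambda_X\le M^2$.
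\end{proof}

Statement (d) is a rule of construction. In its simplest form, separation is automatic.

\begin{corollary}
\label{cor:greedy}
Let $\theta<1$, and choose $x_1,x_2,\ldots\in\R^d$ in any way such that $\sum_{j<k}K(x_j,x_k)\le\theta$ for all $k$. Then $(x_k)_{k\in\N}$ is determining in $\cH_K$.
\end{corollary}

\begin{proof}
Since $K(x_j,x_k)\le\theta<1$ for $j\ne k$, the sequence is separated. Apply (d).
\end{proof}

On grids we have $\beta_{X\times Y}=\beta_X\beta_Y$ and $q_{X\times Y}=\min\{q_X,q_Y\}$. For admissible kernels, Theorem~\ref{thm:main} thus contains the statement of~\cite[Theorem~5.3]{IO2025} that products of determining sequences are determining, together with its converse.

It also covers sequences that lie in no determining grid. For example, let $n\ge2$, $d_i=1$, $\phi_i(r)=(1+r^2)^{-1/(4n)}$ and $x_k=(k^2,\ldots,k^2)$. Then
$$
   \sum_{j<k}K(x_j,x_k)\le\sum_{j<k}(k^2-j^2)^{-1/2}\le\pi/2,
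$$
so $X$ is determining. No coordinate projection of $X$ is determining for its factor, because $(\phi_i(k^2-1))_k\notin\ell_2$. Moreover, every row sum of $A_{K,X}$ is infinite.

\medskip
Unlike the grid theorem of~\cite{IO2025}, the criteria (c) and (d) do not extend to all positive definite kernels. For $e^{-(x-y)^2}+v(x)v(y)$ on $\R$, with $v(x)=(1+|x|)^{-1/2}$, the sequence $x_k=k$ satisfies~\eqref{eq:tri}, and hence~\eqref{eq:box}. Its kernel matrix is unbounded, since $(v(k))_k\notin\ell_2$.

%--------------------------------------------------------------------
\section{Dimension-Free Stability for Tensor Product RKHS}
\label{sec:free}
%--------------------------------------------------------------------
We now keep the profiles fixed and let $d_1,\ldots,d_n$ vary. The profiles are taken to be Gaussian mixtures~\eqref{eq:mix}. By Schoenberg's theorem (cf.~\cite[Chapter~7]{Wendland2005}), these are the only profiles that are admissible in all dimensions. We prepare with two lemmas on the Gaussian $G(x,y)=e^{-\|x-y\|^2}$.

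\begin{lemma}
\label{lem:gauss}
Let $Y\subset\R^d$ satisfy $q_Y\ge q>0$. Suppose that, for every $z\in Y$, at most $N$ points of $Y$ lie within distance $R$ of $z$, and that the sum of $G(y,z)$ over the other points $y\in Y$ is at most $1/2$. Then, for all finitely supported $c$,
$$
   c^TA_{G,Y}c\ge\frac1{4(N+1)}\exp\Big(-\frac{\pi^2N^2}{8q^2}\Big)\|c\|^2 .
$$
\end{lemma}

\begin{proof}
For $z\in Y$, let
$$
   \psi_z(x)=G(x,z)\prod_{y\in Y,\ 0<\|y-z\|\le R}\cos\Big(\frac{\pi\,(x-z)\cdot(y-z)}{2\|y-z\|^2}\Big).
$$
Then $\psi_z(z)=1$, the function $\psi_z$ vanishes at the other points of $Y$ within distance $R$ of $z$, and $|\psi_z|\le G(\cdot,z)$. By Schur's test, $\sum_{y,z}c_yc_z\psi_z(y)\ge\|c\|^2/2$.

Expanding the cosines, we see that $\psi_z$ is a convex combination of functions $g_{z,\xi}(x)=G(x,z)e^{{\rm i}\xi\cdot(x-z)}$ with $\|\xi\|\le\pi N/(2q)$. The inner product of the complexification of $\cH_G$ is
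$$
   (f,g)_G=(2\pi)^{-d}\int\frac{\hat f(\omega)\overline{\hat g(\omega)}}{\Gamma(\omega)}\,d\omega,
   \qquad \Gamma(\omega)=\pi^{d/2}e^{-\|\omega\|^2/4}.
$$
We have $\hat g_{z,\xi}(\omega)=e^{-{\rm i}\omega\cdot z}\Gamma(\omega-\xi)$ and
$$
   \Gamma(\omega-\xi)\Gamma(\omega-\xi')/\Gamma(\omega)=e^{\xi\cdot\xi'/2}\,\Gamma(\omega-\xi-\xi').
$$
Hence $|(g_{z,\xi},g_{z',\xi'})_G|=e^{\xi\cdot\xi'/2}G(z,z')$. The row sums of $A_{G,Y}$ are at most $N+1$, and so
$$
   \Big\|\sum_zc_z\psi_z\Big\|_G^2\le(N+1)\exp\Big(\frac{\pi^2N^2}{8q^2}\Big)\|c\|^2 .
$$
The claim follows by applying the Cauchy--Schwarz inequality to
$$
   \frac{\|c\|^2}2\le\Big(\sum_yc_yG(\cdot,y),\sum_zc_z\psi_z\Big)_G .
$$
\end{proof}

The second lemma uses tensor powers to separate the norm of a matrix from its values on indicator vectors. For this device, cf.~Lev~\cite{Lev2015}. We write $\eta^G_W$ for the quantity $\eta_W$ formed with the kernel $G$.

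\begin{lemma}
\label{lem:power}
For every $M>1$, there are $k\in\N$ and a finite set $W\subset\R^k$ with $\|A_{G,W}\|\ge M\eta^G_W$.
\end{lemma}

\begin{proof}
Let $A$ be the Gaussian kernel matrix of $\{-\varepsilon,0,\varepsilon\}$. As $\varepsilon\to0$, it tends to a matrix of rank one. Fix $\varepsilon>0$ such that the ratio of its second eigenvalue to its first is at most $1/(2M)$. Its positive unit eigenvector has the form $v=(v_1,v_0,v_1)$, and $v_0\ne v_1$ because the row sums of $A$ are not all equal.

For $W=\{-\varepsilon,0,\varepsilon\}^k$ we have $A_{G,W}=A^{\otimes k}$, with leading unit eigenvector $u=v^{\otimes k}$. For $\emptyset\ne Y\subset W$ and $s=(\#Y)^{-1/2}$, the spectral theorem gives
\begin{equation}
\label{eq:spec}
   \frac{\one_Y^TA_{G,W}\one_Y}{\#Y}\le\|A_{G,W}\|\bigg(\Big(s\sum_{x\in Y}u_x\Big)^2+\frac1{2M}\bigg).
\end{equation}
Let $a>1$. The points with $u_x\le s/a$ contribute at most $1/a$ to $s\sum_{x\in Y}u_x$. So do the points with $u_x\ge as$, for which $su_x\le u_x^2/a$. By the Cauchy--Schwarz inequality for the remaining points,
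$$
   s\sum_{x\in Y}u_x\le\frac2a+\Big(\sum_{s/a<u_x<as}u_x^2\Big)^{1/2}.
$$
Here $u_x=v_0^jv_1^{k-j}$, where $j$ is the number of zero coordinates of $x$. Under the probability weights $u_x^2$, the number $j$ is binomial with parameters $k$ and $v_0^2\in(0,1)$, so each value of $j$ has probability $O(k^{-1/2})$. The last sum involves at most $1+2\log a/|\log(v_0/v_1)|$ values of $j$. Choosing first $a$ and then $k$ large, we make the bracket in~\eqref{eq:spec} at most $1/M$ for all $Y$.
\end{proof}

We can now decide when the stability of the sampling formula is independent of the dimension.

\begin{theorem}
\label{thm:free}
For Gaussian mixtures $\phi_1,\ldots,\phi_n$, the following statements are equivalent.
\begin{itemize}
\item[(a)] Every $\phi_i$ is doubling.
\item[(b)] For all $q,\beta>0$ there are constants $\lambda,\Lambda\in(0,\infty)$ such that
$$
   \lambda\le\lambda_X\le\Lambda_X\le\Lambda
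$$
for all dimensions $d_1,\ldots,d_n$ and all $X\subset\R^d$ with $q_X\ge q$ and $\beta_X\le\beta$.
\end{itemize}
If (a) holds, one can take $\Lambda=4^n\beta\prod_iD(\phi_i)^{12}$. If (a) fails, there are finite sets $X$, in varying dimensions, with $q_X\ge1$ and $\beta_X\le\eta_X\le3$, for which $\Lambda_X$ is arbitrarily large.
\end{theorem}

\begin{proof}
Assume (a). The stated value of $\Lambda$ comes from Theorem~\ref{thm:upper}. For the lower bound, let $\tau_i$ be the measure of $\phi_i$ in~\eqref{eq:mix}, let $\tau=\bigotimes_i\tau_i$, and choose $a>0$ with $\tau([a,\infty)^n)>0$. For $t\in(0,\infty)^n$, let
$$
   Y_t=\{(\sqrt{t_1}\,x^1,\ldots,\sqrt{t_n}\,x^n):x\in X\}.
$$
Then
\begin{equation}
\label{eq:average}
   c^TA_{K,X}c=\int c^TA_{G,Y_t}c\ d\tau(t),
\end{equation}
and the integrand is nonnegative.

Let $t\in[a,\infty)^n$, so that $q_{Y_t}\ge q\sqrt a$. The points of $Y_t$ in a ball of radius $r$ come from a set $Z\subset X$ on which all distances $\rho_i$ are at most $2r/\sqrt a$. From $e(Z)\le\Lambda\,\#Z$ we get
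$$
   \#Z\le\Lambda\prod_{i=1}^n\phi_i(2r/\sqrt a)^{-1}.
$$
Since $\phi_i(2^j)\ge D(\phi_i)^{-j}\phi_i(1)$, the right hand side grows at most polynomially in $r$. Hence $Y_t$ satisfies the hypotheses of Lemma~\ref{lem:gauss}, with $R$ and $N$ depending only on $\Lambda$ and the profiles. Integrating the resulting bound over $[a,\infty)^n$ in~\eqref{eq:average} proves (b).

\medskip
Now assume that one profile, say $\phi=\phi_1$, is not doubling. We use points whose other blocks vanish, so we may suppose that $n=1$. Given $M>1$, take $W$ from Lemma~\ref{lem:power}, and let $H=({\rm diam}\,W)^2$.

The function $g(t)=-\log\phi(\sqrt t)$ increases continuously and strictly from $0$ to $\infty$. It is concave, by~\eqref{eq:mix} and H\"older's inequality. Define $t_j$ by $g(t_j)=jH$, and let $h_j=t_{j+1}-t_j$. We claim that
\begin{equation}
\label{eq:slow}
   h_j<(1+1/H)\,h_{j-1}\qquad\mbox{for infinitely many } j .
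\end{equation}
Otherwise, summing the reverse inequalities gives $\liminf t_{j+1}/t_j\ge1+1/H$. Then $g(4t)-g(t)$ is bounded, which means that $\phi$ is doubling.

For $j$ as in~\eqref{eq:slow} and $0\le s\le H$, concavity yields
$$
   s\le g(t_j+sh_j/H)-g(t_j)\le sh_j/h_{j-1}\le s+1 .
$$
With $\delta=e^{-jH}$, this reads
\begin{equation}
\label{eq:window}
   \delta e^{-s-1}\le\phi\Big(\sqrt{t_j+sh_j/H}\Big)\le\delta e^{-s}.
\end{equation}
Take $j$ so large that $t_j\ge1$ and $\delta\eta^G_W\le1$, and choose $N\in\N$ with $1\le N\delta\eta_W^G\le2$. With orthonormal vectors $e_{z,l}$ in additional coordinates, let
$$
   X=\Big\{\Big(\sqrt{h_j/H}\,z,\ \sqrt{t_j/2}\,e_{z,l}\Big):z\in W,\ 1\le l\le N\Big\}.
$$
Distinct points of $X$ have squared distance $t_j+\|z-z'\|^2h_j/H\ge1$. Let $J$ be the $N\times N$ matrix of ones. By~\eqref{eq:window}, we have entrywise
$$
   e^{-1}\delta\,A_{G,W}\otimes J\le A_{K,X}\le I+\delta\,A_{G,W}\otimes J .
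$$
The left inequality gives $\Lambda_X\ge e^{-1}\delta N\|A_{G,W}\|\ge M/e$.

To bound $\eta_X$, let $Y\subset X$ contain $Np_z$ points with first index $z$, where $0\le p_z\le1$. Form a random set $Z\subset W$ by including each $z$ independently with probability $p_z$. Then
$$
   p^TA_{G,W}p\le{\mathbb E}\,\one_Z^TA_{G,W}\one_Z\le\eta_W^G\sum_zp_z=\eta^G_W\,\#Y/N .
$$
Consequently, $e(Y)\le\#Y+\delta N^2p^TA_{G,W}p\le3\,\#Y$. As $M$ was arbitrary, (b) fails.
\end{proof}

By Lemma~\ref{lem:order}, the equivalence also holds with $\gamma_X$ in place of $\beta_X$. For the inverse multiquadric, both constants take a simple form.

\begin{corollary}
Let $K(x,y)=\prod_{i=1}^n(1+\|x^i-y^i\|^2)^{-1/2}$, with arbitrary dimensions $d_1,\ldots,d_n$. If $q_X\ge q>0$ and $\beta_X\le\beta<\infty$, then
$$
   \frac12\,{\rm erfc}\bigg(\sqrt{\frac12+\frac{\log(2\Lambda)}{q^2}}\bigg)^{\!n}
   \le\lambda_X\le\Lambda_X\le\Lambda:=2^{14n}\beta .
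$$
\end{corollary}

\begin{proof}
The upper bound follows from $D(\phi_i)=2$. Here $d\tau_i(t)=(\pi t)^{-1/2}e^{-t}\,dt$, so that $\tau_i([s,\infty))={\rm erfc}(\sqrt s)$. Let $s=1/2+\log(2\Lambda)/q^2$. For $t\in[s,\infty)^n$ and distinct $x,y\in X$, the inequality $e^{-r^2/2}\le(1+r^2)^{-1/2}$ gives
$$
   \exp\Big(-\sum_it_i\rho_i(x,y)^2\Big)\le\frac{K(x,y)}{2\Lambda}.
$$
Hence $\|A_{G,Y_t}-I\|\le1/2$ for these $t$, and the lower bound follows from~\eqref{eq:average}.
\end{proof}

Exponential growth in the number $n$ of factors cannot be avoided here. For one factor and $Z=\{-1,0,1\}$, the leading eigenvector is positive and nonconstant, so $\Lambda_Z>\beta_Z$. For the grid $X=Z^n$, we then have $\Lambda_X/\beta_X=(\Lambda_Z/\beta_Z)^n$.

\section{Conclusion and Future Work}
For tensor products of admissible radial kernels, determining sequences are described completely by separation and either the box condition~\eqref{eq:box} or the sequential condition~\eqref{eq:tri}. For Gaussian mixtures, these conditions control the Riesz constants uniformly in the dimensions of the factors exactly when the profiles are doubling. We have not tried to optimise the power of $\Delta$ in Theorem~\ref{thm:upper}. Kernels that change sign, and band-limited kernels, for which separation does not give a lower Riesz bound, lie outside our method.

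\begin{thebibliography}{99}

\bibitem{AEI2025}
K.~Albrecht, J.~Entzian, and A.~Iske:
\emph{Product kernels are efficient and flexible tools for high-dimensional scattered data interpolation}.
{\sl Adv.\ Comput.\ Math.}~{\bf 51}, 14, 2025.

\bibitem{AMPVZ2019}
N.~Arcozzi, P.~Mozolyako, G.~Psaromiligkos, A.~Volberg, and P.~Zorin-Kranich:
\emph{Bi-parameter Carleson embeddings with product weights}.
arXiv preprint, 2019.

\bibitem{Aronszajn1950}
N.~Aronszajn:
\emph{Theory of reproducing kernels}.
{\sl Trans.\ Amer.\ Math.\ Soc.}~{\bf 68}, 1950, 337--404.

\bibitem{Christensen2016}
O.~Christensen:
{\sl An Introduction to Frames and Riesz Bases}.
Second edition. Birkh\"auser, 2016.

\bibitem{EH1966}
P.~Erd\H{o}s and A.~Hajnal:
\emph{On chromatic number of graphs and set-systems}.
{\sl Acta Math.\ Acad.\ Sci.\ Hungar.}~{\bf 17}, 1966, 61--99.

\bibitem{GMO2014}
L.~Golinskii, M.~Malamud, and L.~Oridoroga:
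\emph{Schoenberg matrices of radial positive definite functions and Riesz sequences in $L^2(\R^n)$}.
arXiv:1403.2234, 2014.

\bibitem{IO2025}
A.~Iske and L.~Ohlsen:
\emph{Irregular sampling of high-dimensional functions in reproducing kernel Hilbert spaces}.
arXiv preprint, April 2025.

\bibitem{KS1986}
R.~Kerman and E.~Sawyer:
\emph{The trace inequality and eigenvalue estimates for Schr\"odinger operators}.
{\sl Ann.\ Inst.\ Fourier}~{\bf 36} (4), 1986, 207--228.

\bibitem{Lev2015}
V.F.~Lev:
\emph{Discrete norms of a matrix and the converse to the expander mixing lemma}.
{\sl Linear Algebra Appl.}~{\bf 483}, 2015, 158--181.

\bibitem{MPVZ2020}
P.~Mozolyako, G.~Psaromiligkos, A.~Volberg, and P.~Zorin-Kranich:
\emph{Carleson embedding on tri-tree and on tri-disc}.
arXiv:2001.02373, 2020.

\bibitem{NW1991}
F.J.~Narcowich and J.D.~Ward:
\emph{Norms of inverses and condition numbers for matrices associated with scattered data}.
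{\sl J.\ Approx.\ Theory}~{\bf 64}, 1991, 69--94.

\bibitem{Nashed1991}
M.Z.~Nashed and G.G.~Walter:
\emph{General sampling theorems for functions in reproducing kernel Hilbert spaces}.
{\sl Math.\ Control Signals Systems}~{\bf 4}, 1991, 363--390.

\bibitem{PP2026}
M.~Paparizos and G.~Psaromiligkos:
\emph{Weighted Carleson embedding on product of trees in general dimension}.
arXiv:2611.29082, 2026.

\bibitem{QV2018}
S.~Quinn and I.E.~Verbitsky:
\emph{A sublinear version of Schur's lemma and elliptic PDE}.
arXiv:1702.02682, 2017.

\bibitem{Shannon1949}
C.E.~Shannon:
\emph{Communication in the presence of noise}.
{\sl Proc.\ IRE}~{\bf 37}, 1949, 10--21.

\bibitem{Wendland2005}
H.~Wendland:
{\sl Scattered Data Approximation}.
Cambridge University Press, Cambridge, UK, 2005.

\end{thebibliography}
\end{document}
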